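# What Conflict-Directed Backjumping Computes

Claude

*Autonomous unpublished manuscript*

## Abstract

Backtracking algorithms for constraint satisfaction problems can be improved by looking ahead and by looking back. Chen and van Beek showed that a "perfect" variable ordering makes conflict-directed backjumping (CBJ) redundant, so the size of the best backtrack tree cannot separate the two. In this paper, we separate them by what they compute. First, we show that with a static variable ordering and a fixed ranking of explanations, CBJ returns from each insoluble node its least refutation in an explicit total order, whatever the value ordering. This gives a necessary and sufficient condition for CBJ to visit a node. Second, we show that CBJ is a universal computer. For each fixed $\varepsilon>0$, it carries out $\tau$ steps of any space-bounded computation in $\tau^{1+\varepsilon}$ nodes, up to a factor polynomial in the space and in $\log\tau$. This remains true under the fail-first heuristic and when any fixed level of consistency is maintained with local explanations. Hence it is PSPACE-complete to decide whether CBJ visits a node, and its runs can be parallelized if and only if all space-bounded computations can. Finally, we assume that time-lock puzzles such as repeated squaring are secure and that tree-like resolution is not weakly automatizable in randomized polynomial time. We then show that no look-ahead algorithm stays within a polynomial of CBJ, where a look-ahead algorithm is any tree search of polynomial depth that spends polynomial time per node and passes no information between subtrees.

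## 1. Introduction

A constraint satisfaction problem (CSP) asks for values of variables that jointly satisfy a set of constraints. The standard complete method is backtracking search, and there are two broad ways to improve it. *Look-ahead* techniques work on the subproblem about to be searched, by propagating constraints and choosing a variable. *Look-back* techniques use what was found in a subproblem that has failed. The basic look-back technique is conflict-directed backjumping (CBJ) (Prosser, 1993).

Whether enough look-ahead makes CBJ unnecessary is an old question. Bacchus and van Run (1995) found that CBJ adds little to forward checking with the fail-first heuristic. Bessière and Régin (1996) conjectured that it is useless once arc consistency is maintained and the heuristic is good. Chen and van Beek (2001) supplied a theory. They proved that every run of CBJ is matched by chronological backtracking (BT) under some dynamic variable ordering, and that maintaining strong $k$-consistency subsumes all backjumps of level at most $k$. Yet in their experiments CBJ still saved orders of magnitude.

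Their first theorem explains why the question is difficult. Clause learning is separated from backtracking by the size of the proofs it can produce (Beame, Kautz, & Sabharwal, 2004; Samar, Vinyals, & Ganesh, 2026). No such argument can work for CBJ, which produces only backtrack trees. We must instead understand which tree CBJ finds and how hard that tree is to find by other means. Kondrak and van Beek (1997) characterized exactly the nodes visited by BT and by forward checking, but their necessary and their sufficient conditions for the backjumping algorithms leave a gap.

In this paper, we present three results. The first identifies the tree. With a static variable ordering and a fixed ranking of explanations, CBJ solves an optimization problem: it returns the *least refutation* of the current node in a total order that does not refer to the algorithm (Theorem 1). The value ordering therefore cannot change the conflict set returned from a node, and we obtain matching necessary and sufficient conditions for a node to be visited (Theorem 3).

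The second result is that this optimization is as hard as general computation. For every fixed $\varepsilon>0$, CBJ can iterate a Boolean circuit $\tau$ times within $\tau^{1+\varepsilon}$ nodes, up to a polynomial factor, on a binary CSP with bounded domains (Theorem 9). The same holds for its hybrids with any fixed level of consistency and local explanations, and under the fail-first heuristic. Deciding whether a node is visited takes polynomial time for the usual look-ahead algorithms. It is coNP-complete for statically ordered backjumping of bounded level, and it is PSPACE-complete for CBJ. It is also PSPACE-hard to tell whether CBJ will give an exponential saving on a given instance.

The third result concerns solving a CSP, as opposed to predicting CBJ. Under the two hardness assumptions named in the abstract, no look-ahead algorithm stays within a polynomial of plain CBJ with a static ordering (Corollary 14). The look-ahead algorithm may use any polynomial-time propagation, heuristic and branching scheme, and it may remodel the problem.

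## 2. Background

In this section, we define the backjumping algorithms, the look-ahead algorithms, and our measure of parallel time. Terminology not defined here is that of Chen and van Beek (2001).

### 2.1 Backjumping and Its Hybrids

A CSP $P$ has variables $x_1,\dots,x_n$, nonempty domains of size at most $d$, and constraints given as tables. Its description, of length $|P|$, includes a static ordering of the variables and of each domain. A *node* is a partial solution $t$, and $t[E]$ is its restriction to the variables $E$. A partial solution is *soluble* if it extends to a solution, and is a *nogood* otherwise.

A consistent node is *$k$-consistent* if the CSP it induces on the future variables does not become empty when strong $k$-consistency is enforced. We use two standard facts. First, enforcement treats connected components separately. Second, let $\mathcal F$ be a nonempty family of consistent partial solutions on at most $k$ variables, closed under restriction. If every member on fewer than $k$ variables extends within $\mathcal F$ to any further variable, then enforcement removes no member of $\mathcal F$.

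A backjumping algorithm uses a *test*, which rejects every inconsistent node and possibly others. With each rejected node $t$ it gives an *explanation*, a set $E\subseteq vars(t)$ such that $t[E]$ is a nogood. The algorithm calls the following procedure on the empty node.

> **Search**$(t)$
> 1. If the test rejects $t$, return the explanation.
> 2. If $t$ is complete, report the solution and return $vars(t)$.
> 3. Choose a future variable $x$. For each $a\in dom(x)$ in turn, let $E_a=\text{Search}(t\cup\{x\leftarrow a\})$, and if $x\notin E_a$, return $E_a$ at once.
> 4. Return $\bigcup_a E_a\setminus\{x\}$.

The returned sets are the conflict sets, and the early return in Step 3 is the backjump. There is no early return at a soluble node, so all solutions are found. A node is *visited* if Search is called on it. A value removed by propagation is treated as a rejected child, explained by $x$ together with the reasons for the removal. This changes node counts by a factor of at most $d+1$. In *plain CBJ* the test rejects only inconsistent nodes, and the explanation is the scope of the first violated constraint in a fixed order.

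**Definition 1 (hybrid)** *A hybrid of level $k\ge1$ is the procedure Search with a polynomial-time test and the following properties.*

1. *It rejects no $k$-consistent node.*
2. *Its explanations are local. Suppose $t$ is rejected with current variable $x$, and let $Q$ be the component of $x$ in the constraint graph restricted to $x$ and the future variables. Then the explanation $E$ contains only $x$ and past neighbors of $Q$, and $t[E]$ cannot be extended to satisfy all constraints involving $Q$.*
3. *It tries values in the static order. It chooses variables either in the static order or by the fail-first rule: fewest remaining values, with ties broken by the static order. The remaining values are those that survive strong $j$-consistency on the induced CSP, for some fixed $1\le j\le k$.*

Plain CBJ and forward checking with CBJ are hybrids of every level. MAC-CBJ on binary CSPs and $\mathrm{MC}_k$-CBJ are hybrids of levels $2$ and $k$ when explanations are read off the propagation in the induced CSP. Incremental versions of MAC-CBJ also retain reasons from shallower nodes. On our instances these reasons are local too, since propagation never passes from one gadget to another.

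### 2.2 Look-Ahead Algorithms and Parallel Time

**Definition 2 (look-ahead algorithm)** *A look-ahead algorithm explores a tree of depth polynomial in $|P|$ whose nodes carry labels of polynomial length. The root carries $P$. From the label of a node alone, it computes in polynomial time the labels of the children and whether the node reports success. Some node reports success if and only if $P$ is soluble.*

The definition excludes the transfer of information between subtrees, as in backjumping, nogood recording and constraint weighting.

Consider a problem whose input $w$ includes a number $T$ in binary. We say it has *parallel exponent* $\beta$ if, for each $T$ and each bound on $|w|$, it is solved by a Boolean circuit of depth $T^\beta|w|^{O(1)}$ that can be constructed in time $(T|w|)^{O(1)}$. The *cutoff problem* of an algorithm asks, given $P$ and $T$, whether it visits at most $T$ nodes on $P$.

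Backtrack search is known to parallelize well (Karp & Zhang, 1993). In our terms, the cutoff problem of a look-ahead algorithm has parallel exponent $0$. One expands the tree a level at a time, sorting the labels to compact each level, and stops if more than $T$ nodes appear. If the tree is completed, its verdict is obtained as well.

## 3. Value Orderings and Backjumping

In this section, we determine what CBJ returns and which nodes it visits. The variable ordering is static throughout.

In previous work, Frost and Dechter (1995) observe that the value ordering affects the cost of backjumping even on insoluble problems. Chen and van Beek (2001) fix a value ordering and extract their perfect variable ordering from the resulting run. We show that on insoluble problems the extracted tree is the same for every value ordering.

### 3.1 The Least Refutation

**Definition 3 (ranked test)** *A test is ranked if there is a fixed list of nogoods such that a node is rejected exactly when it contains a listed nogood, and the explanation is the set of variables of the first one it contains.*

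The list may be exponentially long. Plain CBJ has a ranked test, the list being the forbidden tuples. So does $\mathrm{MC}_k$-CBJ if it explains a failure by the first failing subset of the node in some fixed order.

The parent of a visited node contains no listed nogood, so all listed nogoods in a visited node have the same deepest variable. We may therefore sort the list by deepest variable, keeping the order of ties, without changing the algorithm. We assume this is done.

**Definition 4 (refutation)** *Let $\mathcal R_{n+1}$ be the set of listed nogoods, regarded as trees of one node. Let $\mathcal R_i$ consist of $\mathcal R_{i+1}$ and all trees whose root is labeled $x_i$ and has one subtree from $\mathcal R_{i+1}$ for each value of $x_i$. A tree $R\in\mathcal R_i$ refutes a partial solution $t$ on some of $x_1,\dots,x_{i-1}$ if the nogood at each leaf is contained in $t$ together with the assignments on the path to that leaf. The conflict set $conf(R)$ consists of the variables that occur in the nogood at some leaf but not on the path to it.*

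At insoluble nodes we may let Search return trees. Step 1 returns a leaf, Step 3 passes on the tree of a child, and Step 4 joins the trees of the children under a new root. The returned tree refutes the node, and its conflict set is the set returned originally. For plain CBJ on an insoluble CSP, the tree returned at the root is the perfect ordering of Chen and van Beek's Lemma 1.

The following order is in the spirit of the path orderings of term rewriting (Dershowitz, 1982).

**Definition 5 (least refutation)** *Order $\mathcal R_{n+1}$ by the list. Given the order $\prec$ on $\mathcal R_{i+1}$, assign to $R\in\mathcal R_{i+1}$ the key $(R)$. Assign to a tree with root $x_i$ and subtrees $R_1,\dots,R_e$ the key*
$$(\max(R_1,\dots,R_e),\,R_1,\dots,R_e).$$
*Order $\mathcal R_i$ lexicographically by keys, with a proper prefix coming first. Let $L_i(t)$ be the least tree in $\mathcal R_i$ that refutes $t$, if there is one.*

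This is a total order on $\mathcal R_i$ extending the order on $\mathcal R_{i+1}$. Every tree is greater than its proper subtrees.

**Theorem 1** *Suppose the variable ordering is static and the test is ranked. Let $t$ be an insoluble node on $x_1,\dots,x_{i-1}$. Under every value ordering, static or dynamic, Search$(t)$ returns $L_i(t)$.*

**Proof** We use downward induction on $i$. Let $R\in\mathcal R_i$ be any tree refuting $t$. We show that the returned tree is at most $R$.

Suppose $t$ is rejected, and let $G$ be the first listed nogood in $t$. A leaf of $R$ is either contained in $t$ or mentions a variable deeper than all those of $G$. In both cases it is at least $G$. Hence $G\preceq R$.

Otherwise $i\le n$. By induction the child $t_a=t\cup\{x_i\leftarrow a\}$, if visited, returns $M_a=L_{i+1}(t_a)$. Let $R_a$ be the subtree of $R$ for the value $a$ if $R$ has root $x_i$, and let $R_a=R$ otherwise. Then $R_a$ refutes $t_a$, so
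$$M_a\preceq R_a\preceq R. \tag{1}$$
If $x_i\notin conf(M_a)$ for some $a$, then Search returns such an $M_a$, and (1) suffices.

If $x_i\in conf(M_a)$ for all $a$, then Search returns the tree $M$ with root $x_i$ and subtrees $M_a$. If $R$ has root $x_i$, then by (1) the key of $M$ is at most the key of $R$ in every coordinate. If $R\in\mathcal R_{i+1}$, then $x_i\notin conf(R)$ because $R$ refutes $t$. So $M_a\ne R$, and $M_a\prec R$ for all $a$. The first coordinate of the key then gives $M\prec R$. ∎

**Example 1** *Take three Boolean variables and the list $\{x_1\leftarrow0,x_2\leftarrow0\}$, $\{x_1\leftarrow0,x_2\leftarrow1\}$, $\{x_3\leftarrow0\}$, $\{x_3\leftarrow1\}$. CBJ visits eight nodes if it tries $x_1\leftarrow0$ first and five otherwise. Both runs return the tree that branches only on $x_3$.*

The perfect variable ordering for BT thus has a counterpart, a perfect value ordering for CBJ, and their costs agree to within a factor of $n+1$.

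**Corollary 2** *In the setting of Theorem 1, the conflict set returned from $t$ does not depend on the value ordering. If $L_i(t)$ has $S$ nodes, then Search$(t)$ visits at least $S$ nodes under every value ordering, and at most $(n+1)S$ under some dynamic value ordering.*

**Proof** The first claim is immediate. Distinct nodes of the returned tree are created by distinct calls, which gives the lower bound. For the upper bound, try first a value with $x_i\notin conf(M_a)$ whenever one exists. An internal node then either has one visited child, with the same least refutation, or has children whose least refutations are the subtrees of its own. Each node of $L_i(t)$ therefore accounts for a chain of at most $n+1$ visited nodes. ∎

### 3.2 The Nodes Visited by CBJ and BJ$_k$

The *level* of a backjump is the height of the tree being returned. The algorithm $\mathrm{BJ}_k$ is plain CBJ with the early return allowed only for trees of height at most $k$. In particular, $\mathrm{BJ}_1$ is Gaschnig's (1978) backjumping.

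Let $t$ be a node on $x_1,\dots,x_{i-1}$. Call a value $b$ of $x_i$ *futile at $t$* if $L_{i+1}(t)$ exists and
$$L_{i+1}(t\cup\{x_i\leftarrow b\})=L_{i+1}(t).$$
In words, assigning $b$ does not improve on the least refutation that avoids $x_i$. Call $b$ *$k$-futile* if this refutation also has height at most $k$.

**Theorem 3** *Suppose the orderings are static and the test is ranked. CBJ visits a node $t$ if and only if no proper ancestor of $t$ is rejected and no value assigned by $t$ is preceded in its domain by a value that is futile at the corresponding ancestor. The same holds for $\mathrm{BJ}_k$ with "$k$-futile" in place of "futile".*

**Proof** At a soluble node there are no futile values and no early returns. Let $t'$ be an insoluble node on $x_1,\dots,x_{i-1}$ that is not rejected, and define $M_b$ as in Theorem 1. The value $b$ causes an early return exactly when $M_b$ refutes $t'$. Every tree in $\mathcal R_{i+1}$ that refutes $t'$ also refutes its children, so this happens exactly when $b$ is futile.

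For $\mathrm{BJ}_k$ we claim that an insoluble node returns its least refutation if that has height at most $k$, and returns a tree of height greater than $k$ otherwise. This is clear at rejected nodes. Assume it for the children of $t'$. Then $b$ causes an early return exactly when it is $k$-futile, and in that case $M_b=L_i(t')$ by (1).

If there is no early return, the returned tree has root $x_i$. If every $M_b$ has height less than $k$, then no value is futile and the returned tree is $L_i(t')$. Otherwise the returned tree has height greater than $k$. So does $L_i(t')$, since it either has the $M_b$ as its subtrees or equals $M_b$ for a futile value that is not $k$-futile. This proves the claim and the theorem. ∎

For static orderings, this also proves that $\mathrm{BJ}_k$ visits every node that $\mathrm{BJ}_{k+1}$ visits, which Chen and van Beek (2001, Theorem 5) state without proof.

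**Theorem 4** *For each fixed $k\ge1$, deciding whether $\mathrm{BJ}_k$ with static orderings visits a given node is coNP-complete.*

**Proof** A value is certified to be $k$-futile by a run of plain CBJ from the corresponding child, under any value ordering, that returns a tree of height at most $k$ not mentioning $x_i$. The certificate is sound by Theorem 1, and one of polynomial length exists by Corollary 2. Theorem 3 now gives membership in coNP.

For hardness, take a graph. Let $x_1$ have domain $(0,1)$, and follow it by a variable with domain $\{1,2,3,*\}$ for each vertex. Adjacent vertices may not share a value other than $*$, and $*$ is allowed only if $x_1=1$. End with a variable whose single value is forbidden by a unary constraint.

If the graph is 3-colorable, the search under $x_1\leftarrow0$ reaches the last variable and ends with a backjump of level one. Otherwise it refutes $x_1\leftarrow0$ using only the other constraints. These can be satisfied when $x_1=1$, so the conflict set contains $x_1$, and $\{x_1\leftarrow1\}$ is visited. ∎

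## 4. Space-Bounded Computation and Backjumping

In this section, we show that backjumping of unbounded level can perform arbitrary space-bounded computations, and that no fixed level of look-ahead prevents this.

In previous work, Liberatore (2006) proves hardness results for the optimal branching variable, and Kasif (1990) shows that arc consistency is P-complete. Katsirelos, Sabharwal, Samulowitz, and Simon (2013) find empirical obstacles to parallelism in the proofs built by clause learning. Our results concern the whole run of a fixed algorithm. They are closer in kind to the PSPACE-completeness theorems for the simplex method (Adler, Papadimitriou, & Rubinstein, 2014; Fearnley & Savani, 2015).

We represent a space-bounded computation by the *iteration problem*. Given a circuit $f:\{0,1\}^s\to\{0,1\}^s$, a string $z$ and a number $\tau\ge1$ in binary, it asks for the first bit of $f^\tau(z)$. This problem is PSPACE-complete, since $f$ may be the transition function of a Turing machine. We write $\sigma$ for the length of $(f,z,\tau)$.

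Section 4.1 reduces every hybrid to a simple process on a list of clauses. Section 4.2 programs this process, and Section 4.3 draws the consequences.

### 4.1 Hiding Clauses from Look-Ahead

Fix $k$ and let $K=\max(k,3)$. As in Chen and van Beek's Example 5, we use the fact that pigeon-hole problems are highly consistent.

**Definition 6 (CSP of a clause list)** *Let $\Lambda$ be a list of nonempty, non-tautological clauses over $x_1,\dots,x_\nu$. The binary CSP $P(\Lambda)$ begins with these variables, each with domain $(0,1)$. They are followed, for each clause $C$ in order, by a gadget of $K+1$ variables called pigeons. The values of a pigeon are $K$ ordinary holes and one extra hole for each literal of $C$. The pigeons of a gadget take distinct values, and a pigeon may take an extra hole only if its literal is true.*

A gadget can be completed exactly when its clause is satisfied. Hence $P(\Lambda)$ is soluble exactly when $\Lambda$ is satisfiable. A *state* is an assignment $u$ to all of $x_1,\dots,x_\nu$. We write $C(u)$ for the first clause that $u$ violates, if any. Let $B=2d^{K+1}$, which bounds the size of a search tree on one gadget.

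**Lemma 5** *On $P(\Lambda)$, a hybrid of level $k$ first instantiates $x_1,\dots,x_\nu$ in order, and rejects no node on these variables alone. If the state $u$ violates $\Lambda$, then Search$(u)$ returns $vars(C(u))$ after at most $B|\Lambda|$ further nodes. Under the fail-first rule at most $B$ further nodes are visited, with or without backjumping.*

**Proof** Let $t$ instantiate no pigeon. Consider the consistent partial solutions of the induced CSP on at most $k$ variables that use an extra hole only if $t$ makes its literal true. One on fewer than $k$ variables extends to a Boolean variable with either value, and to a pigeon with an unused ordinary hole. Thus $t$ is $k$-consistent, future Boolean variables keep both values, and pigeons keep their ordinary holes and the holes of true literals. Since $K\ge3$, the first claim follows for both variable orderings.

Now let $u$ be a state. Suppose a call below $u$ enters the gadget of a clause $C$, branches only in that gadget, and returns without completing it. By locality, each explanation in this call involves only the gadget and $vars(C)$, and is incompatible with the constraints of the gadget. Steps 3 and 4 preserve both properties. So the call returns a set $E\subseteq vars(C)$ such that no extension of $u[E]$ completes the gadget. It follows that $u$ violates $C$ and that $E=vars(C)$.

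Under the static ordering, the search therefore completes each gadget before that of $C(u)$, using at most $B$ nodes on each. The gadget of $C(u)$ cannot be completed and returns $vars(C(u))$. This set contains no pigeon, so it is passed straight back to $u$.

Under the fail-first rule, the number of values remaining for a pigeon at $u$ is $K$ plus the number of true literals in its clause. The first pigeon of $C(u)$ is chosen. From then on the other pigeons of that gadget have fewer than $K$ values, while all other pigeons have at least $K$. The search stays in that gadget and returns $vars(C(u))$. ∎

To *raise* $x_j$ in a state is to set $x_j$ to $1$ and all later variables to $0$. A *successor* of $u$ is a state obtained by raising a variable that occurs positively in $C(u)$. A clause is *definite* if it has exactly one positive literal, its *head*.

**Lemma 6** *Consider a hybrid of level $k$ on $P(\Lambda)$, up to the first visit to a state satisfying $\Lambda$.*

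1. *Each visited state other than the all-zero state is a successor of a state visited earlier.*
2. *Let $u_0$ be the all-zero state. Suppose that, for each $i<r$, the clause $C(u_i)$ is definite and $u_{i+1}$ is the successor of $u_i$. Then the first states visited are $u_0,\dots,u_r$. If $C(u_r)$ exists and has no positive literal, no other state is visited.*

**Proof** Let $x_j$ be the last variable equal to $1$ in a visited state $u$. The value $1$ was tried because $x_j$ belonged to the set returned for the value $0$. By Lemma 5, $x_j$ occurs in $C(u')$ for some state $u'$ visited in that subtree. The occurrence is positive because $u'$ sets $x_j$ to $0$. Raising $x_j$ in $u'$ gives $u$.

For the second part, suppose exactly $u_0,\dots,u_i$ have been visited, where $i<r$. If the search ended now, the clauses $C(u_0),\dots,C(u_i)$ would be jointly unsatisfiable, by the soundness of Steps 3 and 4. But the all-one assignment satisfies them. So a new state is visited, and by the first part it is $u_{i+1}$. The last claim also follows from the first part. ∎

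Every visited node lies above or below a visited state, or is one. If no visited state satisfies $\Lambda$, the number of visited nodes is therefore at most $\nu+1+B|\Lambda|$ times the number of visited states.

### 4.2 Programs

A backjump writes one bit and erases everything deeper. We compute with this operation by recomputing what was erased. The recursion is of the kind used by Savitch (1970). A large branching factor keeps its overhead small, as in Bennett's (1989) reversible simulation.

A *cell* is a pair of consecutive Boolean variables $c^0,c^1$. It is *blank* if both are $0$, and it *holds* $b$ if only $c^b$ is $1$. A *register* is a sequence of $s$ cells. We write clauses as rules. The condition "$c$ is written" stands for $c^0$ or $c^1$, and a rule using it stands for consecutive clauses, one for each choice. "Register $X$ is full" means that its last cell is written.

**Definition 7 (program)** *A program is a list of definite clauses over an input register $I$ and an ordered set of its own variables, which include all heads and an output register $O$. A step raises the head of the first violated clause. The program computes $g:\{0,1\}^s\to\{0,1\}^s$ in time $h$ if the following hold when its own variables start at $0$.*

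1. *If $I$ is not full, no clause is violated.*
2. *If $I$ holds $z$, a step is possible until $O$ first becomes full. This takes at most $h$ steps, and $O$ then holds $g(z)$.*

**Lemma 7** *From a program computing $g$ in time $h$, one obtains a program computing $g^m$ in time $ms(h+s+1)$ by adding $O(ms)$ variables and $O(ms)$ clauses of at most four literals.*

**Proof** Let the given program have input $A$ and output $O$. The new program has input $X_0$. Its own variables are, in order, registers $X_1,\dots,X_m$, the register $A$, and the own variables of the given program. Its output is $X_m$. Its list has three groups.

1. *Store rules*, for the cells $X_{j,e}$ of $X_1,\dots,X_m$ from last to first, and $b\in\{0,1\}$:
$$O\text{ is full}\ \wedge\ \text{the cell before }X_{j,e}\text{ is written}\ \wedge\ O_e^b\ \to\ X_{j,e}^b .$$
Here the cell before $X_{j,1}$ is the last cell of $X_{j-1}$.
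2. The clauses of the given program.
3. *Load rules*, for $i=m-1,\dots,0$, within that for $e=s,\dots,1$, and $b\in\{0,1\}$:
$$X_i\text{ is full}\ \wedge\ A_{e-1}\text{ is written}\ \wedge\ X_{i,e}^b\ \to\ A_e^b .$$
The middle condition is omitted for $e=1$.

If all own variables are $0$ and $X_0$ is not full, then no register is full and no clause is violated.

Now let $X_0$ hold $z$. Say that a *stage* begins when an initial segment of the cells of $X_1,\dots,X_m$ holds the corresponding bits of $g(z),\dots,g^m(z)$, and all other own variables are $0$. This is true at the start. Let $X_{j,e}$ be the first blank cell.

While $A$ is not full, the first two groups are satisfied. The last full register among the $X_i$ is $X_{j-1}$. The first violated load rule is therefore the one that copies a bit of $X_{j-1}$ into the first blank cell of $A$. Raising its head erases nothing. After $s$ steps, $A$ holds $g^{j-1}(z)$.

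Until $O$ is full, the store rules remain satisfied and some clause of the given program is violated. So the given program runs undisturbed, and within $h$ steps $O$ holds $g^j(z)$.

The store rules for cells after $X_{j,e}$ are satisfied, since the cells preceding them are blank. The first violated rule thus copies bit $e$ of $O$ into $X_{j,e}$. Raising its head erases $A$ and the variables of the given program, and the next stage begins. After $ms$ stages, $X_m$ is full for the first time and holds $g^m(z)$. ∎

**Lemma 8** *Fix $\varepsilon>0$. From $(f,z,\tau)$ one can construct in polynomial time a list $\Pi$ of definite clauses of at most four literals, with a register $O$, that has the following property. Starting from the all-zero state, steps are possible until $O$ first becomes full. This takes at most $\tau^{1+\varepsilon}\sigma^{O(1)}$ steps, and the contents of $O$ then begin with $f^\tau(z)$.*

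**Proof** Append a counter to the configuration so that it stops changing after $\tau$ iterations. Let $g$ be the resulting circuit, on $s\ge2$ bits. We may assume that it has $h_0$ gates of fan-in at most two, in topological order, of which the last $s$ are the outputs.

Give each gate a cell. From the last gate to the first, list the rules "if the preceding cell is written and the inputs of the gate hold $b,b'$, then its cell holds the resulting value". The cell preceding the first gate is the last input cell. Each step writes the first blank cell correctly, so this program computes $g$ in time $h_0$.

Let $m=s^{\lceil1/\varepsilon\rceil}$ and $D=\lceil\log_m\tau\rceil$. Applying Lemma 7 $D$ times gives a program of size $O(h_0+Dms)$ for $g^{m^D}$, and $m^D\ge\tau$. Since $ms\ge2$, each application multiplies $h+2s+2$ by at most $ms\le m^{1+\varepsilon}$. The final time is at most
$$(m^D)^{1+\varepsilon}(h_0+2s+2)\le(m\tau)^{1+\varepsilon}(h_0+2s+2).$$
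Substituting the initial configuration for the input register gives $\Pi$. ∎

### 4.3 The Complexity of Backjumping

**Theorem 9** *Fix $k$ and $\varepsilon>0$. Given $(f,z,\tau)$ and $N$ in unary, one can construct in polynomial time an insoluble binary CSP with domains of size at most $K+4$, and a number $T\le\tau^{1+\varepsilon}(\sigma+N)^{O(1)}$, on which every hybrid of level $k$ behaves as follows.*

1. *If the first bit of $f^\tau(z)$ is $0$, it visits at most $T$ nodes and does not visit $\{x_1\leftarrow1\}$.*
2. *If the first bit is $1$, it visits $\{x_1\leftarrow1\}$ and at least $2^N$ nodes.*

**Proof** Order the Boolean variables as $x_1,c_1,\dots,c_N$, followed by those of $\Pi$. Let $\Lambda$ consist of
$$x_1\to c_N,\quad x_1\to c_{N-1},\quad\dots,\quad x_1\to c_1,\quad\neg x_1,$$
then
$$O\text{ is full}\wedge O_1^1\to x_1,\qquad\neg(O\text{ is full}\wedge O_1^0),$$
and then $\Pi$. The CSP is $P(\Lambda)$, and we apply Lemma 6.

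Until $O$ is full, only clauses of $\Pi$ are violated, so the visited states follow the computation of Lemma 8. If the first bit is $0$, the first violated clause then has no positive literal, and the search ends with $x_1$ still $0$. The count after Lemma 6 gives $T$.

If the first bit is $1$, then $x_1$ is raised. Each further step raises the last $c_j$ equal to $0$, so $c_1\cdots c_N$ counts through all $2^N$ binary numbers. Then the first violated clause is $\neg x_1$, and the search ends. In neither case is a solution found, so the CSP is insoluble. ∎

**Theorem 10** *For every hybrid of fixed level and every fixed $0<\gamma<1$, the following hold, even on insoluble binary CSPs with bounded domains. Here $\alpha>0$ depends only on the level.*

1. *Deciding whether a given node is visited is PSPACE-complete.*
2. *It is PSPACE-hard to distinguish runs of at most $2^{n^\gamma}$ nodes from runs of at least $2^{\alpha n}$ nodes.*
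3. *Under the fail-first rule, it is PSPACE-hard to distinguish instances on which backjumping saves a factor of at most $2^{n^\gamma}$ in nodes from instances on which it saves a factor of at least $2^{\alpha n}$.*

**Proof** A hybrid runs in polynomial space, so the first claim follows from Theorem 9.

Take $\varepsilon=1$ and $N=\sigma^c$ for a sufficiently large constant $c$. Each $c_j$ contributes one gadget. For large $\sigma$ we therefore have $N\le n\le(K+3)N$, and both $T$ and $(B+2)2^{\nu-N}$ are at most $2^{n^\gamma}$. This gives the second claim with $\alpha=1/(K+4)$.

By Lemma 5, the fail-first algorithm without backjumping visits between $2^\nu$ and $(B+2)2^\nu$ nodes. If the bit is $1$, backjumping saves a factor of at most $(B+2)2^{\nu-N}$. If the bit is $0$, it saves a factor of at least $2^N/T$, which exceeds $2^{\alpha n}$ for large $\sigma$. ∎

Thus the condition of Theorem 3 cannot be replaced by one checkable in the polynomial hierarchy, unless that hierarchy equals PSPACE. Under the same proviso, Knuth's (1975) estimator of tree size has no analogue for CBJ. The mean of any polynomial-time estimator with nonnegative integer values is a scaled #P function, and so can be approximated to within a factor of two in the hierarchy (Stockmeyer, 1985).

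Because the simulation is nearly linear, it also determines how far CBJ can be parallelized.

**Theorem 11** *For every hybrid of fixed level, the infimum of the parallel exponents of its cutoff problem equals the infimum of the parallel exponents of the iteration problem, with parameter $\tau$.*

**Proof** Suppose the cutoff problem has exponent $\beta$. In Theorem 9, some $N=O(\sigma)$ gives $2^N>T$. The first bit of $f^\tau(z)$ is then $0$ exactly when at most $T$ nodes are visited. So iteration has exponent $(1+\varepsilon)\beta$ for every $\varepsilon>0$.

Conversely, the stack of Search has polynomial length. The passage from one visited node to the next is computed by a circuit constructible from $P$ in polynomial time. Let its first bit record that the search has ended. Iterating it $T$ times solves the cutoff problem. ∎

The exponent is $0$ for every look-ahead algorithm. Any exponent below $1$ for CBJ would give a polynomial parallel speedup of every small-space computation, including iterated hashing and repeated modular squaring.

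## 5. Look-Ahead Algorithms and Backjumping

In this section, we show, under two assumptions, that look-ahead cannot replace backjumping. Section 4 does not yet show this. Its instances are disguised Horn formulas, which another algorithm could solve without imitating CBJ. We now put the computation to use.

In previous work, Rivest, Shamir, and Wagner (1996) propose hiding a message so that it can be recovered only by a long sequence of modular squarings. The following definition is that of Bitansky, Goldwasser, Jain, Paneth, Vaikuntanathan, and Waters (2016), with weaker security and with the requirement that the solver use little space, as repeated squaring does.

**Definition 8 (time-lock puzzle)** *A time-lock puzzle with gap $\delta>0$ is a randomized polynomial-time algorithm that maps a message $\mu\in\{0,1\}^\lambda$ and a binary number $\tau$ to a pair $(f,z)$ such that $f^\tau(z)$ begins with $\mu$. It must be secure in the following sense. For every sufficiently large constant $e$ and $\tau=\lambda^e$, no family of circuits of polynomial size and depth at most $\tau^\delta$ distinguishes, for infinitely many $\lambda$, the puzzle for some $\mu$ from the puzzle for $0^\lambda$ with advantage at least $1/2$.*

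A *backtrack tree* for a CNF formula $F$ is a decision tree each of whose branches falsifies a clause. Such trees are equivalent to tree-like resolution refutations.

**Definition 9 (weak automatizability; cf. Atserias & Bonet, 2004)** *Tree-like resolution is weakly automatizable in randomized polynomial time if a randomized polynomial-time algorithm, given $F$ and a number $S$ in unary, never accepts a satisfiable $F$, and accepts with probability at least $1/2$ whenever $F$ has a backtrack tree with at most $S$ nodes.*

Such an algorithm would match BT under the *best* dynamic ordering, up to a polynomial, without being told the ordering. The known method takes quasi-polynomial time (Beame & Pitassi, 1996). A polynomial-time method would break one of the public-key schemes of Applebaum, Barak, and Wigderson (2010). A ciphertext there is a CSP that is either soluble or, with high probability, has an insoluble subproblem on logarithmically many variables.

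We next show that CBJ can compute a backtrack tree and then follow it. Let $F$ have $r$ variables and no empty clause. Number the nodes of a backtrack tree by $1,\dots,S$ so that parents precede children. Introduce variables $y_{v,\ell}$ for $2\le v\le S$ and each literal $\ell$, ordered by $v$. The *branching rules* are
$$y_{q,\ell}\ \to\ y_{v,p}\vee y_{v',\neg p},$$
for all $q<v,v'$, all literals $\ell$ and all variables $p$ of $F$. The premise is omitted when $q=1$.

An internal node $q$ of a tree determines one such rule: $\ell$ labels the edge into $q$, the node branches on $p$, and $v,v'$ are its children. The *code* of the tree is the bit string that marks the rules of its internal nodes.

**Lemma 12** *Fix $k$ and $\varepsilon>0$. Given $F$, $S$ in unary, and $(f,z,\tau)$ with $z$ at least as long as a code, one can construct in polynomial time a binary CSP $P$ with the following properties.*

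1. *If $F$ is satisfiable, then $P$ is soluble.*
2. *If $f^\tau(z)$ begins with the code of a backtrack tree for $F$, then every hybrid of level $k$ refutes $P$ within $\tau^{1+\varepsilon}(\sigma+|F|+S)^{O(1)}$ nodes.*

**Proof** The Boolean variables are those of $\Pi$ from Lemma 8, then the $y_{v,\ell}$, and then a variable $w_\ell$ for each literal. The list $\Lambda$ has four groups.

1. The clauses $y_{v,\ell}\to w_\ell$, in increasing order of their heads.
2. For each clause $\ell_1\vee\dots\vee\ell_j$ of $F$, the clause $\neg w_{\neg\ell_1}\vee\dots\vee\neg w_{\neg\ell_j}$.
3. The branching rules, where the $j$th has the additional premises "$O$ is full" and $O_j^1$.
4. The clauses of $\Pi$.

Let $P=P(\Lambda)$. If $F$ has a satisfying assignment, give $y_{v,\ell}$ and $w_\ell$ the truth value of $\ell$, and set all variables of $\Pi$ to $1$. This satisfies all four groups.

For the second property, note that the first three groups are satisfied until $O$ is full. So the search begins by running $\Pi$. Call a state *good* if it meets three conditions:

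- The variables of $\Pi$ are as they were when $O$ first became full.
- The true $y$-variables are exactly those describing the path from the root of the coded tree to some node $q$.
- The true $w$-variables form an initial segment of those belonging to the literals on this path.

The state reached by $\Pi$ is good, with $q$ the root. We show that every good state violates one of the first three groups and has only good successors.

If the initial segment is incomplete, the first violated clause raises the next missing $w$-variable, and the result is good. If the segment is complete and the second group is violated, there is no successor. Otherwise the path falsifies no clause of $F$, so $q$ is internal. The marked rules of proper ancestors of $q$ are satisfied, and those of nodes off the path have false premises. So the only violated branching rule is that of $q$. Raising either of its conclusions extends the path to a child of $q$ and erases the $w$-variables. The result is again good.

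There are at most $S(r+1)$ good states. By Lemma 6, the hybrid visits only these and the states in the run of $\Pi$. None satisfies $\Lambda$, and the bound follows. ∎

Say that a hybrid is *matched with parallel exponent $\beta$* if there are circuits as in Section 2.2 that, given a binary CSP $P$ and a number $T$, never accept a soluble $P$ and accept whenever the hybrid refutes $P$ within $T$ nodes. The circuits need not resemble a backtracking algorithm.

**Theorem 13** *Suppose a time-lock puzzle with gap $\delta$ exists. If some hybrid of fixed level is matched with parallel exponent $\beta<\delta$, then tree-like resolution is weakly automatizable in randomized polynomial time.*

**Proof** Choose $\varepsilon>0$ with $(1+\varepsilon)\beta<\delta$. Given $F$ and $S$, let $\lambda$ be the maximum of $|F|$, $S$ and the length of a code, and pad codes with zeros to length $\lambda$. Let $\tau=\lambda^e$ for a constant $e$ chosen below.

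For large $\lambda$ we have $\log\tau\le\lambda$. Hence there is a constant $c$, independent of $e$, with the following property. For any puzzle $(f,z)$, the CSP $P$ of Lemma 12 is constructed in time $\lambda^c$, and the node bound of that lemma is at most $T=\lceil\tau^{1+\varepsilon}\lambda^c\rceil$.

Let $H$ be the circuit that takes a puzzle, constructs $P$, and applies the matching circuit to $(P,T)$. It has polynomial size and depth at most $\tau^{(1+\varepsilon)\beta}\lambda^{c'}$, where $c'$ is also independent of $e$. Choose $e$ so large that this depth is at most $\tau^\delta$ and the puzzle is secure.

Our algorithm generates a puzzle for the message $0^\lambda$ and evaluates $H$ on it. This takes polynomial time. If $F$ is satisfiable, then $P$ is soluble and $H$ rejects.

If $F$ has a backtrack tree with code $\mu$, then by Lemma 12, $H$ accepts every puzzle for $\mu$. For all large $\lambda$ it must therefore accept the puzzle for $0^\lambda$ with probability at least $1/2$. Otherwise the circuits $H$ for infinitely many exceptional pairs $(F,S)$ would contradict Definition 8. The finitely many remaining inputs are solved directly. ∎

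**Corollary 14** *Suppose a time-lock puzzle exists and tree-like resolution is not weakly automatizable in randomized polynomial time. Let $T(P)$ be the number of nodes visited by any one hybrid of fixed level, for example plain CBJ with a static ordering. Then for every look-ahead algorithm and every constant $c$, there are infinitely many insoluble binary CSPs $P$ on which the look-ahead algorithm visits more than $(|P|\,T(P))^c$ nodes.*

**Proof** Otherwise, after increasing $c$, the look-ahead algorithm visits at most $(|P|\,T(P))^c$ nodes on every insoluble binary CSP. Given $(P,T)$, expand its tree level by level with cutoff $(|P|T)^c$, and accept if the tree is completed without success. This matches the hybrid with parallel exponent $0$, contrary to Theorem 13. ∎

Some assumption is needed. If P = NP, a look-ahead algorithm can decide every CSP at the root.

## 6. Conclusion

We have given three results on the relation between look-ahead and look-back. With a static variable ordering and ranked explanations, CBJ computes least refutations, and this determines exactly which nodes it visits. CBJ and its hybrids of any fixed level can simulate arbitrary space-bounded computations with nearly linear overhead, so their behavior is PSPACE-hard to predict and as hard to parallelize as any such computation. Under two hardness assumptions, this power lets plain CBJ refute instances that no look-ahead algorithm refutes with polynomially related effort.

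The last result is conditional, and its instances are constructed for the purpose. It also does not apply to heuristics that carry information from one subtree to another, since these are themselves a form of look-back.
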